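# The Price of Lipschitz Continuity for Learning with Adaptively Selected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for learners that select their own training data often require the selection to be Lipschitz continuous in the current sample. This article asks what that requirement costs. We consider learners that add one point per iteration by a fixed $K$-Lipschitz rule, and we determine how close their sample can stay to the population in 1-Wasserstein distance. Even a rule designed with full knowledge of the population keeps an error that further iterations cannot remove. For a positive Lipschitz density on $[0,1]^d$, the smallest long-run error has order $K^{-1/(d-1)}$ if $d\ge3$ and $\sqrt{\log K}/K$ if $d=2$. For general populations we prove a covering-number bound, which has the form of the classical bound for $K$ independent draws in one dimension less. Each of its three regimes is sharp. All upper bounds are attained by strongly convex empirical risk minimizers and hold at every iteration. We use them to determine when a stopping rule is needed in binary classification.

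**Keywords:** Reciprocal Learning, Data Selection, Wasserstein Distance, Stopping Rules, Active Learning, Irregularities of Distribution

## 1 Introduction

Control theorists have long known that continuity is a real restriction on feedback. Some systems can be steered to a target, although no continuous function of the current state stabilizes them there (Brockett, 1983). A similar issue arises in machine learning when the fitted model decides which data it will be trained on next.

Rodemann et al. (2024) call such methods *reciprocal learning*. Self-training is a typical case. The learner fits a parameter, uses it to choose and label a point, adds the point to its sample, and refits. Active learning does the same with labels from an oracle. In both cases, the new point is a function of the current sample.

Rodemann and Bailie (2025) prove generalization bounds for these methods. Their central condition is that the update of the sample be Lipschitz in Wasserstein distance, and they propose regularizing data selection so that it holds. The condition limits how fast the sample can drift from the population. However, it also limits how fast the learner can move from one part of the population to another. We study this second effect.

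## 2 Outline

Our question is the following. *If each new point is a $K$-Lipschitz function of the current sample, how close to the population can the sample be kept?*

Exact convergence is impossible. If the samples converge, then by continuity so do the selected points, and the limit is a point mass. A useful Lipschitz rule must therefore oscillate forever. Let $\mathcal E_{\mathbb P}(K)$ be the smallest long-run 1-Wasserstein error that such a rule can achieve for the population $\mathbb P$. We prove the following orders as $K\to\infty$ (Corollary 11).

| Population $\mathbb P$ on $[0,1]^d$ | Order of $\mathcal E_{\mathbb P}(K)$ |
|---|---|
| Positive Lipschitz density, $d=2$ | $\sqrt{\log K}/K$ |
| Positive Lipschitz density, $d=3$ | $K^{-1/2}$ |
| Any bounded density, $d\ge4$ | $K^{-1/(d-1)}$ |
| Disconnected support of covering dimension below three, not on a line | $K^{-1/2}$ |
| A three-dimensional Cantor measure | $K^{-1/2}\log K$ |

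The starting point is that, in logarithmic time, the selected points follow a curve of speed $O(K)$. This has three consequences. The curve is too short to come near all of the population. It deposits data in every gap of the support that it crosses. In the plane, it also produces fluctuations on about $\log K$ scales, and these cannot all be small at every iteration.

The upper bounds need more than a good curve, since the rule cannot see the iteration number. It must read its position on the curve from the sample. We construct curves for which a fixed number of sample means suffices to do so, and we show that the resulting feedback loop is stable.

Section 3 reviews related work and Section 4 introduces the setting. Section 5 states the results, Section 6 applies them to classification, and Section 7 concludes. Proofs are in Appendix A.

## 3 Related Work

The closest work is Rodemann and Bailie (2025), together with its extension to reacting populations (Rodemann et al., 2026). These articles give upper bounds for a given Lipschitz update. We are not aware of earlier results on the best error achievable under that constraint. Qiao et al. (2026) study model collapse caused by biased selection. Our lower bounds also apply to selection that is as well informed as possible.

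### 3.1 Connections to Herding and Self-Interacting Processes

Herding is a deterministic selection rule whose samples do converge to a target (Welling, 2009; Chen et al., 2010). It selects a maximizer, which depends discontinuously on the sample. Our results quantify what is lost by smoothing such a rule. Studying occupation measures in logarithmic time is standard for self-interacting processes (Benaïm et al., 2002).

### 3.2 Connections to Approximation by Curves

The exponent $1/(d-1)$ is known from the problem of approximating a density by a connected set of given length (Mosconi and Tilli, 2005). Chauffert et al. (2017) and Ehler et al. (2021) approximate measures by curves of bounded speed or length. These results concern the completed curve. Here the approximation must hold at all times, and the curve must be generated by Lipschitz feedback from its own history. Mathew and Mezić (2011) design feedback for coverage by moving agents, whose positions are part of the state.

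### 3.3 Connections to Matching and Discrepancy

Graham (2020) showed that the first $N$ terms of any sequence in an interval have Wasserstein error at least of order $\sqrt{\log N}/N$ infinitely often. Our planar bound is a counterpart for curves in the square. Its proof combines the empty boxes of Roth (1954) with the truncation of gradients in Ajtai et al. (1984). Our upper bounds use the dyadic transport argument that goes back to Dudley (1969), in the form of Weed and Bach (2019). They also use Fourier estimates like those for Kronecker sequences in Brown and Steinerberger (2020).

## 4 Reciprocal Learning with Lipschitz Selection

Let $\mathcal Z=[0,1]^d$, with $d\ge2$, be the space of feature-label pairs, and let $\mathcal P(\mathcal Z)$ be its set of probability measures. We write $|\cdot|$ for the Euclidean norm. For a signed measure $\nu$ of total mass zero, put
$$\|\nu\|=\sup\Big\{\int f\,d\nu : f\text{ is 1-Lipschitz}\Big\}.$$
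By Kantorovich–Rubinstein duality, $W_1(P,Q)=\|P-Q\|$. Thus $W_1$ between the sample and the population is exactly the largest gap between training error and risk over all losses that are 1-Lipschitz in the data.

**Definition 1 (Selection Rule).** A *selection rule* is a map $g:\mathcal P(\mathcal Z)\to\mathcal Z$. Starting from the empirical distribution $\hat{\mathbb P}_0$ of $n$ points, it generates
$$z_t=g(\hat{\mathbb P}_t),\qquad \hat{\mathbb P}_{t+1}=\Phi_{n_t}(\hat{\mathbb P}_t),\qquad \Phi_N(Q):=\frac{NQ+\delta_{g(Q)}}{N+1},$$
where $n_t=n+t$. The rule is *$K$-Lipschitz* if $|g(Q)-g(Q')|\le KW_1(Q,Q')$ for all $Q,Q'$. We set
$$\mathcal E_{\mathbb P}(K)=\inf\ \limsup_{T\to\infty}W_1(\hat{\mathbb P}_T,\mathbb P),$$
where the infimum is over all $K$-Lipschitz rules and all initial samples.

This is greedy reciprocal learning with one new point per iteration. The map $g$ combines fitting, selecting and labeling. Rodemann and Bailie (2025) also allow random updates. However, their proofs use the Lipschitz inequality for independent seeds, and taking $Q=Q'$ in that inequality shows that the update is almost surely deterministic.

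Their condition concerns the Lipschitz constant $L_s$ of the whole update. This constant and $K$ determine each other.

**Lemma 2 (Lipschitz Constant of the Update).** *With respect to $W_1$,*
$$\operatorname{Lip}(\Phi_N)=\frac{N+\operatorname{Lip}(g)}{N+1}.$$

In particular, $L_s\le1$ exactly when the rule is 1-Lipschitz. Our lower bounds cover all Lipschitz rules. Our upper bounds use only the following simple ones, which are based on empirical risk minimization (ERM).

**Definition 3 (ERM Rule and Tracking).** A *$K$-Lipschitz ERM rule* has the form $g(Q)=G(\hat\theta(Q))$, where
$$\hat\theta(Q)=\operatorname*{arg\,min}_{\theta\in\Theta}\int\tfrac12|\theta-\varphi(z)|^2\,dQ(z)=\int\varphi\,dQ.$$
Here $\varphi:\mathcal Z\to\mathbb R^D$ is 1-Lipschitz, $\Theta$ is the convex hull of $\varphi(\mathcal Z)$, and $G:\Theta\to\mathcal Z$ is $K$-Lipschitz. The rule *tracks $\mathbb P$ to within $\beta$* if
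$$W_1(\hat{\mathbb P}_T,\mathbb P)\le\frac n{n+T}W_1(\hat{\mathbb P}_0,\mathbb P)+\beta\qquad\text{for all }T\ge0$$
whenever $n\ge K^8$ and $|\hat\theta(\hat{\mathbb P}_0)-\hat\theta(\mathbb P)|\le K^{-7}$.

By Chebyshev's inequality, an i.i.d. sample from $\mathbb P$ meets the last requirement with probability at least $1-dK^{14}/n$. We have not optimized these powers. In all our constructions, $D$ depends only on $d$.

**Definition 4 (Covering Sum).** For $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal N(r)$ be the number of dyadic cubes of side $r$ with positive $\mathbb P$-mass. For dyadic $\epsilon$, put
$$\mathfrak S(\epsilon)=\sum_{\epsilon\le r\le1}\sqrt{r^3\mathcal N(r)}.$$

## 5 Can a Lipschitz Learner Keep Its Sample Representative?

We use three conditions on the population. Each result says which of them it needs.

**Condition 1 (Mass Bound).** Every ball of radius $r$ has $\mathbb P$-mass at most $Ar^\alpha$.

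**Condition 2 (Covering Bound).** For every dyadic $r$, we have $\mathcal N(r)\le Ar^{-\alpha}$.

**Condition 3 (Spread).** There is $\sigma>0$ such that $\int\operatorname{dist}(z,H)^2\,d\mathbb P(z)\ge\sigma$ for every line $H$.

A bounded density satisfies all three, with $\alpha=d$. Condition 2 always holds with $\alpha=d$, and Condition 3 excludes only laws supported on a line. Below, $c$ and $C$ are positive constants that never depend on $K$, $n$, $T$ or the rule.

### 5.1 Lower Bounds for All Lipschitz Rules

The first bound holds at every iteration once the sample has doubled. It also covers rules that are Lipschitz only with respect to the $p$-Wasserstein distance $W_p$.

**Theorem 5 (Anytime-Valid Lower Bound).** *Assume Condition 1, and let $1\le p<\alpha$ and $K\ge1$. If $g$ is $K$-Lipschitz with respect to $W_p$, then for every initial sample and every $T\ge n$,*
$$W_1(\hat{\mathbb P}_T,\mathbb P)\ge cK^{-p/(\alpha-p)},$$
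*where $c$ depends only on $d,p,\alpha$ and $A$.*

One might hope to repair the sample afterwards, for example by reweighting it. The next result shows that information is missing as well.

**Corollary 6 (Label Complexity).** *Let $d=d_x+1$ with $d_x\ge2$. Suppose that new features are chosen by a $K$-Lipschitz function of the sample, and that all labels are exact values of an unknown 1-Lipschitz $f:[0,1]^{d_x}\to[0,1]$. For any initial features and any $T\ge1$, there are two such functions that generate the same data up to iteration $T$ and whose $L^1$ distance is at least*
$$c\min\Big\{n^{-1/d_x},\ \big(K\log(1+T/n)\big)^{-1/(d_x-1)}\Big\}.$$

To guarantee an error $\epsilon\ll n^{-1/d_x}$, any estimator therefore needs $n+T\ge n\exp(c\epsilon^{1-d_x}/K)$ labels. A regular grid needs only $O(\epsilon^{-d_x})$.

Theorem 5 looks at a single iteration. In low dimensions, stronger bounds follow by comparing iterations with each other.

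**Theorem 7 (Lower Bounds from Oscillation).** *Let $g$ be $K$-Lipschitz with $K\ge2$. For any initial sample and any integer $N\ge\max\{n,CK^2\}$, put*
$$E=\max\{W_1(\hat{\mathbb P}_T,\mathbb P): N\le n_T\le3N\}.$$
*The following bounds hold, with constants depending only on $\mathbb P$.*

*(a) If the support of $\mathbb P$ is disconnected, then $E\ge cK^{-1/2}$.*

*(b) Let $\mathcal C\subset[0,1]$ be the Cantor set that keeps two end intervals of relative length $2^{-4/3}$ at each step. If $\mathbb P$ is the uniform measure on $\mathcal C^4$, then $E\ge cK^{-1/2}\log K$.*

*(c) If $d=2$ and $\mathbb P$ has a bounded density, then $E\ge c\sqrt{\log K}/K$.*

Part (a) reflects a tradeoff. A rule that crosses a gap rarely lets the proportions on its two sides drift. A rule that crosses it often fills it with data. Part (b) accumulates this loss over many scales.

### 5.2 Anytime-Valid Upper Bounds

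We now show that these bounds can be attained.

**Theorem 8 (Tracking a General Population).** *Assume Condition 3. Let $V\ge1$, and let $\epsilon$ be dyadic with $\mathfrak S(\epsilon)\le\epsilon\sqrt V$. For every $K\ge CV$, some $K$-Lipschitz ERM rule tracks $\mathbb P$ to within $C\epsilon$. Here $C$ depends only on $d$ and $\sigma$.*

Under Condition 2, the resulting error has order at most
$$\rho_\alpha(K)=\begin{cases}K^{-1/2}&\alpha<3,\\ K^{-1/2}\log K&\alpha=3,\\ K^{-1/(\alpha-1)}&\alpha>3.\end{cases}$$
The classical bound for $K$ independent draws has the same form, with $\sqrt{r^2\mathcal N(r)}$ in place of $\sqrt{r^3\mathcal N(r)}$. The extra factor $r$ lowers the dimension by one and moves the critical dimension from two to three.

Theorem 8 needs no density, so we may apply it to the initial sample itself. This requires no knowledge of the population.

**Corollary 9 (Generalization Without Stopping).** *Suppose $\hat{\mathbb P}_0$ satisfies Condition 3, $K\ge C$ and $n\ge K^8$. There is a $K$-Lipschitz ERM rule, built from $\hat{\mathbb P}_0$ alone, such that*
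$$W_1(\hat{\mathbb P}_T,\hat{\mathbb P}_0)\le C\rho_d(K)\qquad\text{for all }T.$$
*For every $\mathbb P$ and every loss that is $L_\ell$-Lipschitz in the data, training error and risk then differ by at most $L_\ell\big(W_1(\hat{\mathbb P}_0,\mathbb P)+C\rho_d(K)\big)$, at all parameters and all iterations.*

For comparison, the distortion bound of Rodemann and Bailie (2025) is $\frac{L_s^T-1}{L_s-1}\frac{\sqrt d}{n}$. With $L_s=(n+K)/(n+1)$, it exceeds the diameter of $\mathcal Z$ after about $n(\log K)/K$ iterations.

When the population has no gaps, the points selected while traveling are useful too. This improves the rate in dimensions two and three.

**Theorem 10 (Tracking a Smooth Population).** *Suppose $\mathbb P$ has a positive Lipschitz density on $\mathcal Z$. For $K\ge C$, some $K$-Lipschitz ERM rule tracks $\mathbb P$ to within $C\sqrt{\log K}/K$ if $d=2$, and to within $CK^{-1/(d-1)}$ if $d\ge3$. Here $C$ depends only on $\mathbb P$.*

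**Corollary 11 (Sharp Rates).** *All orders in the table of Section 2 hold. More generally, $\mathcal E_{\mathbb P}(K)\asymp K^{-1/(\alpha-1)}$ whenever Conditions 1 and 2 hold with the same $\alpha>3$.*

## 6 Example: Stopping Rules for Binary Classification

Consider two features with a bounded density and a binary label whose values both have positive probability. This is the data format of the self-training example in Rodemann and Bailie (2025). A continuous rule with hard labels always returns the same label, because $\mathcal P(\mathcal Z)$ is connected. We therefore allow soft labels in $[0,1]$.

The population lies on two parallel planes in $[0,1]^3$. Its support is disconnected and $\mathcal N(r)\le2r^{-2}$, so $\mathcal E_{\mathbb P}(K)\asymp K^{-1/2}$.

Suppose a practitioner wants to keep $W_1(\hat{\mathbb P}_T,\mathbb P)\le\epsilon$ and has an i.i.d. sample whose size exceeds a suitable power of $1/\epsilon$. If $K\le c\epsilon^{-2}$, every rule violates the tolerance by iteration $2n$, so the learner must be stopped. If $K\ge C\epsilon^{-2}$ is allowed, then with high probability a rule built from the sample respects the tolerance forever. By Lemma 2, the threshold is
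$$L_s-1\asymp\frac1{n\epsilon^2}.$$
In particular, every update with $L_s\le1$ needs a stopping rule when $\epsilon$ is small. With $d_x\ge4$ features, the threshold for $K$ rises to $\epsilon^{-(d_x-1)}$.

## 7 Discussion and Outlook

A small Lipschitz constant protects a learner over a short run. Over a long run, it keeps the sample from representing the population. Our results give the order of this cost and the size of the constant needed for a given accuracy.

The results have limits. The lower bounds concern fixed rules that see only the empirical distribution. A rule that reads the iteration number or draws fresh randomness can avoid them. The Wasserstein error is a worst case over losses, and a particular loss may behave better. Our rules establish what is achievable and are not meant as practical algorithms.

Three questions remain open. For the worst population in $d=3$, our bounds differ by a factor $\log K$, since the Cantor example lives in $d=4$. We have not shown that Theorem 5 is sharp for $p>1$. Finally, it would be useful to know how adding points in batches changes the rates.

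## Appendix A. Proofs

Put $h_t=1/(n_t+1)$. For a $K$-Lipschitz rule,
$$\hat{\mathbb P}_{t+1}-\hat{\mathbb P}_t=h_t(\delta_{z_t}-\hat{\mathbb P}_t),\qquad |z_{t+1}-z_t|\le\sqrt d\,Kh_t.\tag{1}$$
For a path $\gamma:[0,1]\to\mathcal Z$, define
$$\Delta_s=\int_0^s(\delta_{\gamma(u)}-\mathbb P)\,du,\qquad \mathcal D(\gamma)=\sup_{0\le s\le1}\|\Delta_s\|.$$
The map $\gamma\mapsto\mathcal D(\gamma)$ is 1-Lipschitz for the $L^1$ distance between paths. We write $|s|_{\mathbb T}$ for the distance from $s$ to the nearest integer.

We use two standard facts. The first is the *tube bound*: the $r$-neighborhood of a curve of length $\Lambda$ is covered by at most $1+\Lambda/r$ balls of radius $2r$. The second is Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

### A.1 Proof of Lemma 2

The triangle inequality for $\|\cdot\|$ gives $\operatorname{Lip}(\Phi_N)\le(N+\operatorname{Lip}(g))/(N+1)$. Conversely, suppose $L=\operatorname{Lip}(\Phi_N)$ is finite. Then $g$ is Lipschitz, because $\delta_{g(Q)}=(N+1)\Phi_N(Q)-NQ$.

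Let $Q_0,Q_1$ be empirical distributions with the same number of points, and put $W=W_1(Q_0,Q_1)$. Move the points linearly along an optimal matching to obtain $Q_u$, and put $z(u)=g(Q_u)$.

Fix $u<1$. For small $\eta>0$, each atom of $\Phi_N(Q_{u+\eta})$ is nearer to its own position at time $u$ than to any other point in the support of $\Phi_N(Q_u)$. Testing with the distance to that support gives
$$\frac{N\eta W+|z(u+\eta)-z(u)|}{N+1}\le\|\Phi_N(Q_{u+\eta})-\Phi_N(Q_u)\|\le L\eta W.$$
Thus $|z'|\le((N+1)L-N)W$ almost everywhere. Integrating over $u$ and using the density of such pairs gives $\operatorname{Lip}(g)\le(N+1)L-N$. ∎

### A.2 Proof of Theorem 5

Let $S$ consist of the points $z_t$ with $\lfloor n_T/2\rfloor\le n_t<n_T$. Since $T\ge n$, we have $\hat{\mathbb P}_T(S)\ge1/2$. For two such indices $t<t'$, the measure $\hat{\mathbb P}_{t'}$ is a mixture that gives weight $n_t/n_{t'}$ to $\hat{\mathbb P}_t$. Hence
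$$|z_t-z_{t'}|\le K\sqrt d\,\big(2(t'-t)/n_T\big)^{1/p}.$$
Splitting the indices into consecutive blocks covers $S$ by at most $1+(\sqrt dK/r)^p$ balls of radius $r$. The $r$-neighborhood of $S$ therefore has $\mathbb P$-mass at most
$$A(2r)^\alpha\big(1+(\sqrt dK/r)^p\big).$$
This is at most $1/4$ for $r=cK^{-p/(\alpha-p)}$. Testing with $(r-\operatorname{dist}(\cdot,S))_+$ gives $W_1(\hat{\mathbb P}_T,\mathbb P)\ge r/4$. ∎

### A.3 Proof of Corollary 6

Run the learner with $f=0$, and let $S$ be the set of all features observed by iteration $T$. As in (1), the selected features lie on a curve of length at most $\Lambda=\sqrt dK\log(1+T/n)$. By the tube bound, the $r$-neighborhood of $S$ has volume at most $C(nr^{d_x}+\Lambda r^{d_x-1})$. This is at most $1/2$ for $r=c\min\{n^{-1/d_x},\Lambda^{-1/(d_x-1)}\}$.

The function $\min\{1,\operatorname{dist}(\cdot,S)\}$ thus has integral at least $r/2$. It vanishes on $S$, so by induction on $t$ it generates the same data as $f=0$. ∎

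### A.4 Proof of Theorem 7

We first reduce the theorem to a statement about curves. We then treat gaps and the plane in turn.

**(A) Reduction to curves.** Let $n_{t_0}=N$ and $s_t=\sum_{u=t_0}^{t-1}h_u$. Interpolate linearly between the values $\gamma(s_t)=z_t$. By (1), $\gamma$ is $V$-Lipschitz with $V=\sqrt dK$, and
$$\sum_{u=t_0}^{t-1}h_u(\delta_{z_u}-\mathbb P)=\hat{\mathbb P}_t-\hat{\mathbb P}_{t_0}+\sum_{u=t_0}^{t-1}h_u(\hat{\mathbb P}_u-\mathbb P).$$
If $s_t\le1$, then $n_t+1\le e(N+1)$, so $n_t\le3N$ once $N\ge7$. The right side then has norm at most $3E$. Allowing for the interpolation,
$$\mathcal D(\gamma)\le3E+\sqrt d\,(K+1)/N.$$
All three claimed bounds are at least of order $1/K$. Since $N\ge CK^2$, it suffices to prove them for $\mathcal D(\gamma)$, with $V$ in place of $K$. We may assume $V$ is large, because increasing $V$ weakens the hypothesis on $\gamma$.

**(B) Gaps.** Consider finitely many compact sets $A_i$, with masses $p_i=\mathbb P(A_i)$, and radii $r_i>0$. Suppose the shells
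$$U_i=\{r_i<\operatorname{dist}(\cdot,A_i)<3r_i\}$$
are disjoint, and each $U_i$ is at distance at least $r_i$ from the support of $\mathbb P$. Let $I$ be the set of indices for which $\operatorname{dist}(\gamma,A_i)\ge3r_i$ during at least half of $[0,1]$. We claim that
$$\mathcal D(\gamma)\ge\frac1{32}\sum_{i\in I}\min\Big\{r_ip_i,\ \sqrt{r_i^3p_i/V}\Big\}.\tag{2}$$

Put $\chi_i=\min\{r_i,(2r_i-\operatorname{dist}(\cdot,A_i))_+\}$. Its gradient vanishes almost everywhere outside $U_i$, so every sum $\sum_i\pm\chi_i$ is 1-Lipschitz. Therefore $\sum_i|\int\chi_i\,d\Delta_s|\le\mathcal D(\gamma)$ for every $s$.

For $i\in I$, consider those components of $\{s\in[0,1]:\operatorname{dist}(\gamma(s),A_i)>2r_i\}$ on which the distance reaches $3r_i$. Let $k_i$ be their number. Their total length is at least $1/2$. On each of them, $s\mapsto\int\chi_i\,d\Delta_s$ is affine with slope at most $-r_ip_i$. Its absolute value thus has integral at least $r_ip_i\ell^2/4$ over a component of length $\ell$. By Cauchy–Schwarz,
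$$\mathcal D(\gamma)\ge\sum_{i\in I}\frac{r_ip_i}{16k_i}.$$

If $k_i\ge2$, each of these components has an endpoint where the distance is $2r_i$. The curve then spends time at least $k_ir_i/V$ in $U_i$. Testing $\Delta_1$ with the distance to the support of $\mathbb P$ gives
$$\mathcal D(\gamma)\ge\sum_{i\in I:\,k_i\ge2}\frac{k_ir_i^2}V.$$
Adding the last two displays and using the inequality of arithmetic and geometric means proves (2).

For (a), split the support into two nonempty compact sets at distance $7r>0$, and take $r_1=r_2=r$. Both sets have positive mass. Their $3r$-neighborhoods are disjoint, so at least one index is in $I$. Now (2) gives $\mathcal D(\gamma)\ge cV^{-1/2}$.

For (b), put $\lambda=2^{-4/3}$. At level $j$, the set $\mathcal C^4$ has $\lambda^{-3j}$ pieces of mass $\lambda^{3j}$, at mutual distances of at least $\lambda^j/2$. Use the pieces at all even levels $j\ge2$ with $\lambda^j\ge V^{-1/2}$, and give them radius $\lambda^j/14$.

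Shells of the same level are disjoint. On each shell, the distance to the support equals the distance to the corresponding piece. Since $3\lambda^2<1$, shells of different levels are disjoint too. At each level, at most one piece is missing from $I$. Every level used thus contributes at least $cV^{-1/2}$ to (2), and there are at least $c\log V$ levels.

**(C) The plane.** Let the density be at most $A$, and fix an integer $b\ge52A$. Put $J=\lfloor\log_bV\rfloor$. For $1\le j\le J$, divide $\mathcal Z$ into squares of side $r_j=b^{-j}$, and put $\tau_j=b^{j-1}/V$. To each vertex $w\in\{0,1\}^J$ assign the time $s_w=\sum_jw_j\tau_j\in[0,1]$.

We build test functions $f^w_j$ recursively, starting from $f_0^w=0$. Let $e=(w,w')$ be an edge of the hypercube in direction $j$, with $w_j=0$ and $w'_j=1$. Call a square $B$ of side $r_j$ *admissible* for $e$ if:

1. its interior meets no diagonal of its parent square;
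2. it does not meet $\gamma([s_w,s_{w'}])$;
3. both $|\nabla f^w_{j-1}|$ and $|\nabla f^{w'}_{j-1}|$ are at most $\sqrt{bJ}$ on its interior.

Let $\chi_e$ be the sum of the pyramids $\operatorname{dist}(\cdot,\mathbb R^2\setminus B)$ over admissible $B$, and set
$$f_j^w=f_{j-1}^w+\chi_e,\qquad f_j^{w'}=f_{j-1}^{w'}-\chi_e.$$
By the third requirement and induction, every $f_j^w$ is $(\sqrt{bJ}+1)$-Lipschitz.

A diagonal of an ancestor of $B$ can cross the parent of $B$ only along one of the parent's diagonals. Hence all earlier pyramids are affine on any square that meets the first requirement. The gradient of a pyramid has mean zero on its square. The gradient added at step $j$ is therefore orthogonal to the previous gradient, and $\int|\nabla f_j^w|^2\le j$.

The first requirement excludes area at most $2/b$. By Chebyshev's inequality, the third excludes a further area of at most $2/b$. The arc in the second has length at most $1/(br_j)$. It meets at most $9(1+1/(br_j^2))$ squares, of total area at most $18/b$. Finally, the points within $r_j/b$ of the boundary of their square have area at most $4/b$.

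It follows that $\chi_e\ge r_j/b$ outside a set of $\mathbb P$-mass at most $26A/b\le1/2$. Since $\chi_e$ vanishes on the arc,
$$\int\chi_e\,d(\Delta_{s_w}-\Delta_{s_{w'}})=\tau_j\int\chi_e\,d\mathbb P\ge\frac1{2b^2V}.$$
Summing over all $J2^{J-1}$ edges gives
$$2^J(\sqrt{bJ}+1)\,\mathcal D(\gamma)\ge\sum_w\int f_J^w\,d\Delta_{s_w}\ge\frac{J2^{J-1}}{2b^2V}.$$
Thus $\mathcal D(\gamma)\ge c\sqrt{\log V}/V$. ∎

### A.5 From Curves to Selection Rules

Both upper bounds use the next lemma. Given a 1-periodic curve $\gamma:\mathbb R\to\mathcal Z$ and a map $\varphi:\mathcal Z\to\mathbb R^D$, put
$$Q_s=\int_0^\infty e^{-u}\delta_{\gamma(s-u)}\,du,\qquad a(s)=\int\varphi\,dQ_s.$$
Then $a'=\varphi\circ\gamma-a$. We also have
$$Q_s-\mathbb P=\int_0^\infty e^{-u}\int_{s-u}^s(\delta_{\gamma(v)}-\mathbb P)\,dv\,du.$$
By periodicity, the inner integral has norm at most $(u+3)\mathcal D(\gamma)$. Hence
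$$\sup_sW_1(Q_s,\mathbb P)\le4\mathcal D(\gamma).\tag{3}$$

**Lemma 12 (Realization).** *Suppose that $A,V\ge1$ and that:*

*(R1) $\gamma$ is $AV$-Lipschitz and $\varphi$ is $A$-Lipschitz;*

*(R2) $|\gamma(s)-\gamma(s')|+V^{-1}|s-s'|_{\mathbb T}\le AV|a(s)-a(s')|$ for all $s,s'$;*

*(R3) $|\int\varphi\,d\mathbb P-a(0)|\le A\int\operatorname{dist}(z,\gamma(\mathbb R))\,d\mathbb P(z)$.*

*Then for every $K\ge\max\{4A^2V,\sqrt d\}$, some $K$-Lipschitz ERM rule tracks $\mathbb P$ to within $2\sup_sW_1(Q_s,\mathbb P)+9/K$.*

**Proof. (A) The features.** By (R3), we can subtract $v\operatorname{dist}(\cdot,\gamma(\mathbb R))$ from $\varphi$, with $|v|\le A$, so that $\int\varphi\,d\mathbb P=a(0)$. This does not change $a$. Now divide $\varphi$ by $2A$. Then $\varphi$ is 1-Lipschitz and
$$|\gamma(s)-\gamma(s')|\le\tfrac K2|a(s)-a(s')|,\qquad |s-s'|_{\mathbb T}\le K^2|a(s)-a(s')|.\tag{4}$$
Moreover, $K^{-2}\le|a'|\le\sqrt d$, and $a'$ is $2K$-Lipschitz.

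**(B) The rule.** We project onto the closed curve $a$, using the argument for sets of positive reach in Federer (1959). Let $U$ be the closed neighborhood of that curve of radius $K^{-5}/4$. Taking a nearest point, we can write each $\theta\in U$ as $a(s)+e$, with $e\perp a'(s)$ and $|e|\le K^{-5}/4$.

Consider any two representations of this kind, $\theta=a(s)+e$ and $\theta'=a(s')+e'$. By Taylor's theorem and (4),
$$|\langle e,a(s')-a(s)\rangle|\le K|e|\,|s-s'|_{\mathbb T}^2\le\tfrac14|a(s')-a(s)|^2.$$
The same holds for $e'$. Taking the inner product of $\theta'-\theta$ with $a(s')-a(s)$ gives $|a(s)-a(s')|\le2|\theta-\theta'|$.

The representation is therefore unique, and it defines a $2K^2$-Lipschitz phase $\tau:U\to\mathbb R/\mathbb Z$. By (4), $G=\gamma\circ\tau$ is $K$-Lipschitz. Extend $G$ by Kirszbraun's theorem and compose it with the projection onto $\mathcal Z$.

**(C) Stability.** Write $\hat\theta(\hat{\mathbb P}_t)=a(\tau_t)+e_t$. The assumption on the initial sample gives $|e_0|\le K^{-7}$ and $|\tau_0|_{\mathbb T}\le2K^{-5}$. Since $z_t=\gamma(\tau_t)$,
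$$\hat\theta(\hat{\mathbb P}_{t+1})=a(\tau_t)+h_ta'(\tau_t)+(1-h_t)e_t=a(\tau_t+h_t)+v_t,$$
where $|v_t-(1-h_t)e_t|\le Kh_t^2$. Thus
$$|e_{t+1}|\le|v_t|\le(1-h_t)|e_t|+Kh_t^2.$$
As $Kh_t\le K^{-7}$, induction shows that $|e_t|$ and $|v_t|$ never exceed $K^{-7}$. In particular, the parameters stay in $U$. Telescoping and $\sum_th_t^2\le1/n$ also give $\sum_th_t|e_t|\le2K^{-7}$.

Since $e_t\perp a'(\tau_t)$, the component of $v_t$ along $a'(\tau_t+h_t)$ has length at most $2K^3h_t|e_t|+Kh_t^2$. Removing this component leaves a point of $U$ whose phase is exactly $\tau_t+h_t$. Consequently,
$$|\tau_{t+1}-\tau_t-h_t|_{\mathbb T}\le4K^5h_t|e_t|+2K^3h_t^2.$$
These errors sum to at most $8K^{-2}+2K^{-5}$. For $y\in[n_t,n_t+1]$, the sum $\sum_{u<t}h_u$ is within $1/n$ of $\log(y/n)$. Since $\gamma$ is $K$-Lipschitz and $K\ge4$, we conclude that
$$|z_t-\gamma(\log(y/n))|\le9/K.$$

**(D) Tracking.** A change of variables gives $\int_n^{n_T}\delta_{\gamma(\log(y/n))}\,dy=n_TQ_s-nQ_0$, where $s=\log(n_T/n)$. Up to an error of norm at most $9/K$, the measure $\hat{\mathbb P}_T-\mathbb P$ therefore equals
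$$\frac n{n_T}(\hat{\mathbb P}_0-\mathbb P)+(Q_s-\mathbb P)-\frac n{n_T}(Q_0-\mathbb P).$$
The lemma follows. ∎

### A.6 Proof of Theorem 8

We build a schedule for visiting the population, make it Lipschitz, and add a small displacement that records the time. We then apply Lemma 12.

Fix a dyadic $\eta\le1/2$, depending only on $d$ and $\sigma$, with $4d\eta^2\le\sigma/4$. We may assume that $\epsilon$ is small in terms of $d$ and $\sigma$, since otherwise a constant rule suffices. Put
$$q_r=\sqrt{\frac r{V\mathcal N(r)}},\qquad b_r=\sqrt{\frac{r^3\mathcal N(r)}V}.$$
The hypothesis says that $\sum_{r\ge\epsilon}b_r\le\epsilon$. In particular, $V^{-1/2}\le\epsilon$. For $r\ge\epsilon$,
$$r\mathcal N(r)q_r=\frac{r^2}{Vq_r}=b_r,\qquad \mathcal N(r)\le\frac1{q_r}.\tag{5}$$

**(A) The schedule.** Form a tree of dyadic cubes with positive mass. Its root is $\mathcal Z$, the children of the root have side $\eta$, and later generations halve the side until it reaches $\epsilon$.

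We give each node $B$ a set of times $I_B$ of measure $\mathbb P(B)$, starting with $[0,1)$ at the root. If $B$ is an internal node of side $r$, run through $I_B$ in increasing order and divide it into $\lceil\mathbb P(B)/q_r\rceil$ rounds of equal measure. Divide each round into consecutive pieces, one for each child, in proportion to the children's masses.

At the root we change the order within a round. If there are $k$ children, split the share of the heaviest child into $k$ equal pieces, and place one of the other children between each two of them. Each of these $k$ pieces has length at least $2\tau_*$, where
$$\tau_*=\tfrac14\eta^{2d}V^{-1/2}.$$
Extend the schedule periodically. An interval shorter than $2\tau_*$ then meets at most two children of the root.

Call the starting time of a piece in a node of side $r$ an *$r$-cut*. By (5), there are at most $C/q_r$ such cuts per period. Let $y(s)$ be the lowest corner of the leaf scheduled at time $s$.

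To bound $\mathcal D(y)$, fix $s\in[0,1]$. Let $T_B$ be the measure of $I_B\cap[0,s]$, and let $\mathbb P_B=\mathbb P(\cdot\mid B)$. Telescoping over the tree gives
$$\sum_{B\text{ leaf}}T_B\mathbb P_B-s\mathbb P=\sum_{B\text{ internal}}\Big(\sum_{B'\text{ child of }B}T_{B'}\mathbb P_{B'}-T_B\mathbb P_B\Big).$$
Completed rounds contribute nothing to a bracket. For $B$ of side $r$, the bracket is thus a difference of two measures on $B$ with equal mass at most $q_r$. Its norm is at most $\sqrt d\,rq_r$. Replacing each leaf measure by a point mass at its corner and using (5), we get $\mathcal D(y)\le2\sqrt d\,\epsilon$.

**(B) Bounded speed.** Write $y=y^{\rm top}+y^{\rm low}$, where $y^{\rm top}$ is the lowest corner of the current cube of side $\eta$. Thus $y^{\rm low}\in[0,\eta]^d$. Define $\tilde y$ coordinatewise by
$$\tilde y_i(s)=V\int_{s-1/V}^sy_i^{\rm top}(u)\,du+\inf_u\big\{y_i^{\rm low}(u)+V|s-u|\big\}.$$
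This curve is periodic, lies in $\mathcal Z$, and is $2\sqrt dV$-Lipschitz.

Averaging $y^{\rm top}$ costs at most $\sqrt d/V$ in $L^1$ for each cut of the root. For the second term, suppose the coarsest cut between $s$ and $u$ is an $r$-cut. Then $|y_i^{\rm low}(s)-y_i^{\rm low}(u)|\le r$. The infimum therefore differs from $y_i^{\rm low}(s)$ by at most
$$\sum_r\ \sum_{r\text{-cuts }s'}(r-V|s-s'|)_+.$$
Each summand has integral $r^2/V$. By (5), $\int_0^1|\tilde y-y|\le C\sum_rb_r\le C\epsilon$.

**(C) Recording the time.** Consider the grid $\zeta+\epsilon\mathbb Z^d$. Let $\Sigma$ be the union of its edges and of the cones
$$\{v+\epsilon tw:\ 0\le t\le1,\ w\in[\tfrac14,\tfrac34]^d\}$$
at its vertices $v$. Up to shift and scale, $\Sigma$ is a fixed closed periodic proper subset of $\mathbb R^d$. By averaging over shifts, we can choose $\zeta$ so that
$$\int\operatorname{dist}(z,\Sigma)\,d\mathbb P(z)\ge c\epsilon.\tag{6}$$

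Sample the curve $(1-4\epsilon)\tilde y+2\epsilon(1,\dots,1)$ at the multiples of $1/M_0$, where $M_0=\lceil2\sqrt dV/\epsilon\rceil$. Round each coordinate down to the grid. Consecutive points can then be joined by at most $d$ edges.

Divide the period into $M=dM_0$ equal slots. We obtain a periodic $CV$-Lipschitz path $x$ on the grid with $|x-\tilde y|\le C\epsilon$. It traverses at most one edge during the first half of each slot and rests at a vertex during the second half. Define
$$\gamma(s)=x(s)+\epsilon\,\phi(Ms)\,w(s),\qquad w(s)=\tfrac12(1,\dots,1)+\tfrac14(\cos2\pi s,\sin2\pi s,0,\dots,0),$$
where $\phi(u)=(-\sin2\pi u)_+$. This curve is $CV$-Lipschitz, lies in $\Sigma\cap\mathcal Z$, and has $\mathcal D(\gamma)\le C\epsilon$. By (3),
$$\sup_sW_1(Q_s,\mathbb P)\le C\epsilon.\tag{7}$$

On $\Sigma$, let $\psi(z)=0$ on the edges and $\psi(z)=z-v$ on the cone at $v$. On each cone, $|\psi|$ is at most $3\sqrt d$ times the distance to the boundary of its grid cell. Hence $\psi$ is $3\sqrt d$-Lipschitz on $\Sigma$, and we extend it to $\mathbb R^d$. By construction, $\psi(\gamma(s))=\epsilon\phi(Ms)w(s)$.

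Let $\varphi$ consist of $\psi$ and all monomials of degree one or two. Then (R1) holds with a constant $A=A(d,\sigma)$, and (R3) follows from (6) and (7).

**(D) Reading the time.** It remains to check (R2). First suppose $|s-s'|_{\mathbb T}\ge\tau_*$. Since $\phi$ has mean $1/\pi$, integration by parts gives
$$\int\psi\,dQ_s=\frac\epsilon\pi\int_0^\infty e^{-u}w(s-u)\,du+O(\epsilon/M).$$
The main term goes once per period around a circle of radius $c\epsilon$, at constant speed. Also, $1/M\le\epsilon/V$ is negligible compared with $\tau_*$. Therefore
$$|a(s)-a(s')|\ge c\epsilon\tau_*\ge c'/V.$$
This gives (R2), because its left side is at most $\sqrt d+1$.

Now suppose $0<s'-s<\tau_*$. The interval $[s-1/V,s']$ is shorter than $2\tau_*$, so $y^{\rm top}$ takes at most two values on it. Let $H$ be a line through these values. On $[s,s']$, the curve $\gamma$ stays within $2\sqrt d\,\eta$ of $H$. For $f=\operatorname{dist}(\cdot,H)^2$ and $u\in[s,s']$, Condition 3 and (7) give
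$$\frac d{du}\int f\,dQ_u=f(\gamma(u))-\int f\,dQ_u\le\frac\sigma4-\sigma+C\epsilon\le-\frac\sigma2.$$
The function $f$ is a quadratic polynomial whose coefficients are bounded in terms of $d$. Hence $|a(s)-a(s')|\ge c|s-s'|$. Since $\gamma$ is $CV$-Lipschitz, (R2) holds in this case too.

Lemma 12 and (7) now give a tracking error of at most $C\epsilon+9/K\le C'\epsilon$. ∎

### A.7 Proof of Theorem 10

For a positive Lipschitz density, the map of successive conditional distribution functions is Lipschitz and triangular, with diagonal derivatives bounded below. Its inverse $S$ is therefore a bi-Lipschitz map of $\mathcal Z$ onto itself that carries the uniform law to $\mathbb P$. We will fold a closed line on the torus into the cube and apply $S$. Throughout, $V$ is large.

**(A) The line.** Let $\xi=(1,2^{1/d},\dots,2^{(d-1)/d})$. For nonzero $k\in\mathbb Z^d$, the number $k\cdot\xi$ is a nonzero algebraic integer whose conjugates are $O(|k|)$. Taking its field norm gives $|k\cdot\xi|\ge c|k|^{1-d}$.

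Dirichlet's approximation theorem provides $\omega\in\mathbb Z^d$, with first coordinate $q\in[1,V]$, such that
$$|\omega-q\xi|\le CV^{-1/(d-1)}.$$
After dividing by their greatest common divisor, we may assume that the coordinates of $\omega$ have no common factor.

By the pigeonhole principle, some nonzero $k\in\mathbb Z^d$ with $|k|\le Cq^{1/(d-1)}$ has $k\cdot\omega=0$. For this $k$, we have $cq|k|^{1-d}\le C|k|V^{-1/(d-1)}$, which forces $q\ge cV$. So every $\omega_i$ has order $V$. Moreover, with $R$ a small enough multiple of $V^{1/(d-1)}$,
$$|k\cdot\omega|\ge cV|k|^{1-d}\qquad\text{for }0<|k|\le2R.\tag{8}$$

**(B) Its error.** On the torus $\mathbb R^d/\mathbb Z^d$, let $\nu_s=\int_0^\infty e^{-u}\delta_{(s-u)\omega}\,du$. Its Fourier coefficients satisfy $|\hat\nu_s(k)|\le1/|k\cdot\omega|$. We use the standard smoothing inequality
$$W_1(\nu_s,\mathrm{Unif})\le\frac CR+C\Big(\sum_{0<|k|\le R}\frac{|\hat\nu_s(k)|^2}{|k|^2}\Big)^{1/2}.$$
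To obtain it, convolve a 1-Lipschitz test function with a probability density that has first moment $O(1/R)$ and Fourier support in the ball of radius $R$. Then apply Cauchy–Schwarz.

By (8), for $\varrho\le R$ the numbers $k\cdot\omega$ with $|k|\le\varrho$ are separated by at least $cV\varrho^{1-d}$. The frequencies with $\varrho/2<|k|\le\varrho$ therefore contribute at most $C\varrho^{2d-4}/V^2$ to the sum. Summing over $\varrho=R,R/2,\dots$ down to one gives
$$\sup_sW_1(\nu_s,\mathrm{Unif})\le\begin{cases}C\sqrt{\log V}/V&d=2,\\ CV^{-1/(d-1)}&d\ge3.\end{cases}\tag{9}$$

**(C) The fold.** Let $F$ be 1-periodic and piecewise linear, with values $0,\frac12,1,\frac12,0$ at $0,\frac16,\frac12,\frac23,1$. It carries the uniform law on the circle to the uniform law on $[0,1]$. Put
$$\gamma(s)=S\big(F(\omega_1s),\dots,F(\omega_ds)\big).$$
One fixed Lipschitz map carries $\nu_s$ to $Q_s$ and the uniform law to $\mathbb P$. Hence (9) also bounds $\sup_sW_1(Q_s,\mathbb P)$, up to a constant.

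The fold is asymmetric so that its upward and downward sweeps can be told apart. On no closed arc of length at most $1/2$ is $F$ uniformly distributed. Indeed, the only such arcs on which $F$ is onto are $[0,\frac12]$ and $[\frac12,1]$. On these, the event $F\le\frac12$ has probability $\frac13$ and $\frac23$, respectively.

The laws of $F$ on these arcs, including the point masses for arcs of length zero, form a compact set. Moments determine laws on $[0,1]$. By compactness, there is a fixed finite vector $\psi$ of monomials, centered under the uniform law, such that
$$\Big|\int_I\psi(F(u))\,du\Big|\ge c|I|\qquad\text{for every arc }I\text{ with }|I|\le\tfrac12.\tag{10}$$

**(D) The rule.** For $x=S^{-1}(z)$, put $\varphi(z)=(\psi(x_1),\dots,\psi(x_d))$. Then (R1) holds and $\int\varphi\,d\mathbb P=0$.

The $i$th block $a_i$ of $a$ has period $1/\omega_i$, and integration by parts gives $|a_i|\le C/V$. Since $a_i'(s)=\psi(F(\omega_is))-a_i(s)$, inequality (10) yields
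$$V|a(s)-a(s')|\ge c\sum_i|\omega_i(s-s')|_{\mathbb T}.$$
The sum on the right is at least $c|\gamma(s)-\gamma(s')|$. It is also at least $c|s-s'|_{\mathbb T}/V$, because some integer vector $k$ with $|k|\le CV$ has $k\cdot\omega=1$. To find such a vector, take any solution, reduce $k_2,\dots,k_d$ modulo $\omega_1$, and adjust $k_1$. This proves (R2).

Finally, one period of $\gamma$ has length at most $CV$, and $\mathbb P$ has a bounded density. By the tube bound,
$$\int\operatorname{dist}(z,\gamma(\mathbb R))\,d\mathbb P(z)\ge cV^{-1/(d-1)}\ge c/V.$$
Since $|a(0)|\le C/V$, (R3) holds. The constant $A$ in (R1)–(R3) does not depend on $V$. Lemma 12 with $V=K/(4A^2)$ completes the proof. ∎

### A.8 Proof of Corollaries 9 and 11

Under Condition 2,
$$\mathfrak S(\epsilon)\le\sqrt A\sum_{\epsilon\le r\le1}r^{(3-\alpha)/2}.$$
For large $V$, the hypothesis of Theorem 8 therefore holds with some $\epsilon\le C\rho_\alpha(V)$. Taking $V=K/C$ gives a tracking error of order at most $\rho_\alpha(K)$.

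For Corollary 9, apply this with target $\hat{\mathbb P}_0$ and $\alpha=d$. The requirement on the initial parameter in Definition 3 holds trivially. The claim about losses follows from the triangle inequality and duality.

For Corollary 11, the upper bounds follow from the same estimate and from Theorem 10, applied to a large i.i.d. initial sample. Condition 3 holds in every case, and the Cantor measure satisfies Condition 2 with $\alpha=3$. The lower bounds for disconnected supports, the Cantor measure and planar densities are Theorem 7. The remaining lower bounds are Theorem 5 with $p=1$. ∎
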